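# Hidden types in short-range hard-core Gibbs point processes: what the positions determine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multitype pairwise interaction point process in ℝ^d, d ≥ 2, is observed without its types. The particles have a common hard core δ and positive isotropic interaction functions of range R. Either R is close to δ, or R ≤ 1.6δ and the functions are analytic, as in the multitype Strauss hard-core model. Let κ be the largest possible number of neighbours of a particle.

Within these classes, the law of the positions determines every model with at most κ/2 types, and this fails for every larger number of types. For R close to δ, κ is the kissing number, so the limit is three types in the plane and six in space. If d ≥ 3 or R > √2 δ, we characterize all pairs of indistinguishable models. In the remaining planar case, a model of full rank is determined exactly up to a quantum permutation of its types, and indistinguishability is undecidable. For full-rank models with a known number of types that differ in activity or self-interaction, we estimate smooth interaction functions from one unlabelled pattern at the usual one-dimensional uniform rate. No mixing condition or bound on the activities is needed.

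**keywords:** Georgii–Nguyen–Zessin formula, hidden marks, identifiability, kernel estimator, kissing number, pairwise interaction point process, quantum isomorphism.

## 1 Introduction

Pairwise interaction point processes explain a pattern by forces between its points, and the statistical problem is to recover these forces. For one type of point and a finite range, Morsli [17] estimates the interaction function non-parametrically. She counts close pairs surrounded by empty space and divides by an empty-space statistic. The activity is treated similarly in [8], and series estimators are studied in [4].

For several types, methods such as pseudolikelihood [5] need the type of every point. But an image of a colloidal mixture or of a forest may give positions only. The positions alone are in general no longer a Markov point process of finite range [7, 14], and their conditional intensity involves a sum over the types of whole connected components. The empty-space device survives, because an isolated cluster interacts with nothing else. Isolated balls were used for a different missing data problem in [11].

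We use this device to ask whether an unlabelled pattern determines the number of types, their activities and their interactions. For hard particles with short-range interactions, there are two obstructions, both geometric.

* A particle has at most κ neighbours, so the pattern sees only κ moments of the distribution of types. If d ≥ 3 or R > √2 δ, this is the only loss of information (Theorem 4.1). In all our cases, ⌊κ/2⌋ is the exact number of types that can always be recovered (Theorem 4.2).
* If d = 2 and R ≤ √2 δ, bonds cannot cross. Even models of full rank can then be indistinguishable (Theorem 4.3).

Theorem 4.4 extends the kernel estimator of [17] to hidden types under a generic condition.

The closest earlier results concern arbitrary graphs rather than point patterns. Lovász [15] showed that homomorphism counts determine a weighted graph without twins. Mančinska and Roberson [16], and Cai and Young [6] for real weights, showed that planar counts determine it up to the quantum isomorphism of Atserias et al. [3]. Hard particles realize only special graphs of bounded degree, with bonds that cannot be avoided. The main work below is to find which counts they nevertheless determine.

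We also borrow polynomial interpolation from counting complexity [12], the use of orthogonal invariants for tensor networks (see [21]), flatness of moment matrices [9], and the three-view method for latent classes [1, 2]. Describing a mixture by a few moments is a familiar approximation in physics [19]. In our examples it is exact.

Section 2 fixes notation and Section 3 defines the model. Section 4 states the results, which are proved in Section 5.

## 2 Generic notation and basic tools

Throughout, d ≥ 2, o is the origin, B(u,r) is a closed ball, and Λ_n = [−n,n)^d. The pseudo-inverse of a matrix or operator Z is Z⁺.

Let S be a finite set of types. A multitype point process Y is a locally finite random subset of ℝ^d × S, and X denotes its set of positions. It is a *Gibbs process* with Papangelou conditional intensity λ if it satisfies the Georgii–Nguyen–Zessin formula (see [10]). The iterated form of this formula is

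$$
\mathbb E\sum_{z_0,\dots,z_k\in Y}^{\ne}h(z,Y\setminus z)=\mathbb E\int h(z,Y)\prod_{j=0}^k\lambda\big(z_j,Y\cup\{z_0,\dots,z_{j-1}\}\big)\,dz \tag{2.1}
$$

for measurable h ≥ 0. The integral includes a sum over types. We assume neither stationarity nor uniqueness of the Gibbs process.

A *quantum permutation* is a square matrix 𝒰 whose entries are self-adjoint projections in a non-zero unital C\*-algebra, and whose rows and columns sum to 1. With scalar entries, it is a permutation matrix.

## 3 Model

Fix 0 < δ < R. A *model* M consists of a set S of q types, activities β_a > 0, and symmetric matrices G(r) = (G_ab(r)), r ≥ 0. The entries are bounded and right-continuous in r. They vanish for r < δ, are positive for r ≥ δ, and equal 1 for r ≥ R. Attraction is allowed. The conditional intensity is

$$
\lambda((u,a),Y)=\beta_a\prod_{(v,b)\in Y}G_{ab}(\|u-v\|). \tag{3.1}
$$

We assume that distinct types a have distinct rows (G_ab(r))_{b,r}, since otherwise they can be merged. If G is constant on [δ,R), M is a *Strauss hard-core model*. Objects attached to a second model M′ carry a prime.

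The *cluster weight* of a finite configuration x = (x_1,…,x_k) of distinct points is

$$
W(x)=\sum_{a\in S^k}\beta^a w_x(a),\qquad \beta^a=\prod_i\beta_{a_i},\qquad w_x(a)=\prod_{i<j}G_{a_ia_j}(\|x_i-x_j\|). \tag{3.2}
$$

Give ℝ^S the inner product ⟨f,g⟩ = Σ_a β_a f(a)g(a), and define the self-adjoint operators

$$
A_rf(a)=\sum_bG_{ab}(r)f(b)\beta_b .
$$

Let V be the sum of their ranges. It contains the constants and separates the types. We call p = dim V the *rank* of M, and say that M has *full rank* if p = q.

Let κ be the largest number of points in {δ ≤ ‖y‖ < R} with mutual distances at least δ. It is at least the kissing number κ_d ≥ 6. All theorems concern one of the following two classes of models.

**Condition 𝒮.** R ≤ 10δ/9 and κ = κ_d. Nothing more is assumed about G.

**Condition 𝒜.** R ≤ 8δ/5 and G is real-analytic on (δ,R).

By compactness, Condition 𝒮 holds whenever R/δ is close to 1. It holds for R ≤ 10δ/9 if d = 2, with κ = 6, and for R ≤ 1.045δ if d = 3, with κ = 12. This is checked after Lemma 2.

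We speak of the *planar case* if d = 2 and R ≤ √2 δ, and of the *non-planar case* otherwise.

Two models are *equivalent* if they have Gibbs processes with the same law of positions. They are *isomorphic* if they differ by a relabelling of the types. A model is *identifiable* if every equivalent model of the class, with any number of types, is isomorphic to it.

## 4 Main results

Let k ≥ 0, let ℓ ≥ R be an integer, and let f be a bounded measurable function supported in B(o,ℓ−R)^k. For a bounded Borel set Δ, put

$$
N_\Delta(f)=\sum^{\ne}_{u,x_1,\dots,x_k\in X}\mathbf 1_\Delta(u)\,f(x_1-u,\dots,x_k-u)\,\mathbf 1\big(X\cap B(u,\ell)=\{u,x_1,\dots,x_k\}\big),
$$

$$
F_\Delta=\int_\Delta\mathbf 1\big(X\cap B(u,\ell)=\emptyset\big)\,du .
$$

From the positions in Λ_n we estimate

$$
\Theta(f)=\int f(y)W(o,y)\,dy\qquad\text{by}\qquad \widehat\Theta_n(f)=\frac{N_{\Lambda_{n-\ell}}(f)}{F_{\Lambda_{n-\ell}}}. \tag{4.1}
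$$

An estimator is set to 0 whenever its formula is undefined.

**Proposition 1.** *For every Gibbs process of a model, $\widehat\Theta_n(f)\to\Theta(f)$ almost surely. Two models are equivalent if and only if W = W′. If W ≠ W′, the laws of the positions are mutually singular for every choice of the two Gibbs processes.*

Thus an identifiable model is determined by a single infinite unlabelled pattern.

**Theorem 4.1.** *Assume Condition 𝒮 or 𝒜, in the non-planar case. Two models are equivalent if and only if there is a linear bijection U: V → V′ such that, for all f ∈ V,*

$$
UA_rf=A'_rUf\quad(r\ge\delta),\qquad \sum_{a\in S}\beta_af(a)^k=\sum_{a\in S'}\beta'_a(Uf)(a)^k\quad(1\le k\le\kappa). \tag{4.2}
$$

**Theorem 4.2.** *Assume Condition 𝒮 or 𝒜.*

1. *Every model with q ≤ κ/2 types is identifiable.*
2. *For every q > κ/2, some Strauss hard-core model with q types is not identifiable. If q ≥ κ/2 + 1, there is a continuum of equivalent, pairwise non-isomorphic such models with q types.*
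3. *In the non-planar case, every model with q − p ≤ κ/2 − 2 is identifiable. This includes all models of full rank.*

For hard spheres in ℝ³ with R ≤ 1.045δ, six species can therefore always be recovered, and seven cannot. The next theorem shows that the threshold √2 in part 3 is exact.

**Theorem 4.3.** *Assume Condition 𝒮 or 𝒜, in the planar case. Let M satisfy q − p ≤ κ/2 − 2. A model M′ is equivalent to M if and only if q′ = q and some quantum permutation 𝒰 satisfies*

$$
\mathcal U\beta=\beta',\qquad \mathcal UG(r)=G'(r)\,\mathcal U\quad(r\ge\delta). \tag{4.3}
$$

*There are equivalent, non-isomorphic Strauss hard-core models of full rank with 24 types. No algorithm decides whether two Strauss hard-core models with rational parameters are equivalent.*

In the non-planar case the last problem is decidable, because (4.2) is a first-order statement over the reals. We give no analogue of (4.3) for planar models with larger q − p.

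We turn to estimation, with δ, R and q known.

**Condition 𝒫.** M has full rank, and no two types have both the same activity β_a and the same function G_aa.

Among Strauss hard-core models with q types, this excludes only a Lebesgue null set.

**Condition K(s).** Here s ≥ 1 is an integer. The kernel K is Lipschitz, is supported in [−1,1], has integral 1, and has vanishing moments of orders 1,…,s−1. The bandwidth is $b_n=\varepsilon_n^{1/(2s+1)}$, where $\varepsilon_n=n^{-d}\log n$.

Take the number ρ of Lemma 2, which depends only on the class of models. Let 𝒞 be the set of y with ‖y‖ ≥ ρ that make an angle of less than 10° with the first basis vector **e**₁. List as ω_1, ω_2, … all boxes with rational corners contained in some 𝒞^k, k ≥ 1. Let ω_0 stand for the empty configuration.

Let O be the rotation by 120° in the first two coordinates. Let O_t be an orthogonal map, measurable in t, that sends **e**₁ to t/‖t‖. These maps and translations act on configurations point by point. With σ the area of the unit sphere, set

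$$
\hat\mu_{ijl}=\widehat\Theta_n\big(\mathbf 1_{\omega_i\times O\omega_j\times O^2\omega_l}\big),\qquad \hat\nu_{ij}(r)=\widehat\Theta_n(f_{ijr}),
$$

$$
f_{ijr}(t,y,y')=\frac{K\big((\|t\|-r)/b_n\big)}{b_n\,\sigma\|t\|^{d-1}}\;\mathbf 1(y\in-O_t\omega_i)\,\mathbf 1(y'\in t+O_t\omega_j).
$$

For given i and j, one value of ℓ is used for all r and n. Draw independent standard normal variables ξ_0, ξ_1, …, independently of the data. The estimator has three steps.

1. Restrict the indices to {0,…,m}, where m is the least integer for which $(\hat\mu_{ij0})$ has q singular values above $n^{-1/2}$. Let $\hat\mu^{(0)}$ be the best rank-q approximation of this matrix, and let $\hat\mu^{(\xi)}=(\sum_l\xi_l\hat\mu_{ijl})$.
2. Let the columns of $\hat Z$ be the eigenvectors of $\hat\mu^{(\xi)}(\hat\mu^{(0)})^+$ for its q eigenvalues of largest modulus, scaled so that their coordinate 0 equals 1.
3. Put

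$$
\hat\beta=\hat Z^+(\hat\mu_{i00})_i,\qquad \hat G(r)=\operatorname{diag}(\hat\beta)^{-1}\hat Z^+\,\hat\nu(r)\,(\hat Z^+)^\top\operatorname{diag}(\hat\beta)^{-1}. \tag{4.4}
$$

**Theorem 4.4.** *Assume Condition 𝒮 or 𝒜, and Conditions 𝒫 and K(s). Let G be of class C^s near a compact set T_0 ⊂ (δ,R). For every Gibbs process of M, up to a relabelling of the estimated types,*

$$
\|\hat\beta-\beta\|=O_{a.s.}\big(\varepsilon_n^{1/2}\big),\qquad \sup_{r\in T_0}\|\hat G(r)-G(r)\|=O_{a.s.}\big(\varepsilon_n^{s/(2s+1)}\big).
$$

This is the usual uniform rate for kernel estimation of a function of one variable. The constants depend on the model and may be very large.

## 5 Proofs

We twice use the following consequence of right-continuity. Given a configuration, consider the configurations in which every interpoint distance is larger, but by less than ε. They form an open set containing small dilations of the given one. Hence a polynomial in the entries of G and G′ at these distances that vanishes almost everywhere vanishes everywhere.

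### 5.1 Proof of Proposition 1

**Lemma 1.** *Fix M, k, ℓ and α > 0. There is a constant C such that, for all large n and each f, with probability at least $1-Cn^{-\alpha}$,*

$$
F_{\Lambda_{n-\ell}}\ge n^d/C,\qquad |\widehat\Theta_n(f)-\Theta(f)|\le C\Big(\sqrt{\|f\|_\infty\|f\|_1\,\varepsilon_n}+\|f\|_\infty\,\varepsilon_n\Big).
$$

*Proof.* Let Q be a unit lattice cube and Q⁺ = Q + B(o,ℓ). Let ℱ_Q be generated by Y outside Q⁺. Apply (2.1) to N_Q(f) multiplied by a bounded ℱ_Q-measurable variable. Removing the tuple does not change that variable.

When B(u,ℓ) is empty, points inserted in B(u,ℓ−R) interact only with each other. The product of their conditional intensities, summed over their types, is then W. Therefore

$$
\mathbb E[N_Q(f)\mid\mathcal F_Q]=\Theta(f)\,\mathbb E[F_Q\mid\mathcal F_Q]. \tag{5.1}
$$

So ζ_Q = N_Q(f) − Θ(f)F_Q is conditionally centred, and it depends only on X ∩ Q⁺. The hard core gives |ζ_Q| ≤ C‖f‖_∞. Applying (5.1) to |f| then gives $\mathbb E[\zeta_Q^2\mid\mathcal F_Q]\le C\|f\|_\infty\|f\|_1$.

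Split the cubes into a bounded number of classes in which the sets Q⁺ are disjoint. Within a class, the ζ_Q are martingale differences in any order. Freedman's inequality [13] yields

$$
\mathbb P\Big(\Big|\sum_{Q\subset\Lambda_{n-\ell}}\zeta_Q\Big|>t\Big)\le C\exp\Big(-\frac{t^2}{C\|f\|_\infty(n^d\|f\|_1+t)}\Big).
$$

On hard-core configurations, the conditional intensity summed over types is at most $\bar\lambda=(\sup G_{ab})^\kappa\sum_a\beta_a$. Hence

$$
\mathbb E[F_Q\mid\mathcal F_Q]\ge\mathbb P(X\cap Q^+=\emptyset\mid\mathcal F_Q)\ge e^{-\bar\lambda|Q^+|}.
$$

Azuma's inequality in one class gives the lower bound on F, outside an event of exponentially small probability. Dividing completes the proof. ∎

Almost sure convergence follows from the Borel–Cantelli lemma. If W ≠ W′, they differ on a set of positive measure, so Θ(f) ≠ Θ′(f) for some f. The two laws are then singular.

Suppose W = W′. With free boundary condition in Λ_n, the positions have density proportional to W with respect to the unit Poisson process. They thus have the same law in both models. The conditional intensities are bounded and of finite range. By the standard compactness argument (see [10]), the two finite-volume processes converge locally, along a common subsequence, to Gibbs processes. These have the same law of positions. ∎

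### 5.2 Proof of Theorem 4.1

For unit vectors e, e′ we shall use

$$
\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2. \tag{5.2}
$$

**Lemma 2.** *Under either condition there is ρ, with max(δ, 0.9R) ≤ ρ < R, such that:*

1. *there are κ unit vectors with ρ‖e_i − e_j‖ ≥ δ for i ≠ j;*
2. *for every model of the class, the ranges of the A_r, r ∈ [ρ,R], span V;*
3. *ρ ≥ √2 δ if R > √2 δ.*

*Proof.* Under Condition 𝒮, take ρ = δ.

Under Condition 𝒜, scale so that δ = 1, and take κ points as in the definition of κ. Let re and r′e′ be two of them, with 1 ≤ r ≤ r′ < 1.6. Since r′(r′−r) < 1, we have r′(1−(r′−r)²) ≥ r. By (5.2), r′‖e−e′‖ ≥ 1. So parts 1 and 3 hold for ρ close to R.

If A_r f = 0 for all r ∈ [ρ,R], analyticity and right-continuity give A_r f = 0 for all r. This proves part 2. ∎

The same radial projection gives the numerical ranges in Section 3. Among seven points of the unit circle, two are within distance 2 sin(π/7) < 0.9. Among thirteen points of the unit sphere, two are within distance 0.9565 < 1/1.045, by [18].

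**Networks.** Fix M and M′. By a *tensor* we mean a pair of multilinear forms of the same order, one on V and one on V′. Every operation is performed on both components with the same coefficients, and we write only the first component. The inner product identifies forms with vectors of V^{⊗k}, and with operators. Put

$$
T_k(f_1,\dots,f_k)=\sum_a\beta_af_1(a)\cdots f_k(a).
$$

A *network* is a finite graph, possibly with free ends, that carries at each vertex a tensor whose arguments correspond to the incident half-edges. Contracting along the edges, with an orthonormal basis of V, gives a tensor. A network is *closed* if it has no free ends. It is *planar* if it is drawn without crossings, with the arguments in cyclic order at each vertex and the free ends in the outer face.

Let P be the orthogonal projection onto V. Since A_r = PA_rP, placing A_r on an edge between two tensors of the form T_k produces exactly the factor G_ab(r) between their types.

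A *gadget* is a finite configuration x with a list of ports $x_{i_1},\dots,x_{i_k}$, repetitions allowed, and distinct unit vectors e_1,…,e_k. Its *leads* are the half-lines $\{x_{i_j}+te_j:t\ge\rho\}$. We require each lead to be at distance at least R from the other leads, and from all points of x except its own port. The tensor of the gadget is

$$
(f_1,\dots,f_k)\mapsto\sum_a\beta^aw_x(a)\prod_jf_j(a_{i_j}).
$$

If d = 2, its arguments follow the cyclic order of the directions.

Let 𝒯 consist of the linear combinations of networks of gadgets, with only planar networks allowed if d = 2. It is closed under forming such networks. One point with at most three equally spaced leads is a gadget, since √3 ρ > R. Two points at distance r ≥ δ with opposite outward leads form a gadget, since δ + ρ > R. Thus

$$
T_0,\ T_1,\ T_2,\ T_3,\ A_r\in\mathcal T.
$$

For a configuration y not containing o, define $v_y\in\mathbb R^S$ by

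$$
v_y(a)=\sum_b\beta^b\,w_{(o,y)}(a,b).
$$

**Lemma 3.**

1. *If W = W′, every tensor of order 0 in 𝒯 has the same value in M and M′.*
2. *Every tensor of order 1 in 𝒯 is a linear combination of vectors v_y with all points of y in 𝒞.*

*Proof.* Choose a finite set ℛ ⊂ [ρ,R] such that

$$
\Sigma=\sum_{r\in\mathcal R}A_r^2
$$

has range V, and likewise for M′. For each N ≥ 1, some linear combination χ of $z^N,\dots,z^{N+q+q'}$ equals 1 on the non-zero eigenvalues of Σ and Σ′. Then χ(Σ) = P and χ(Σ′) = P′.

Insert χ(Σ) on every edge of a closed network of gadgets, and expand. In each term, each edge carries a product $A_{r_1}\cdots A_{r_j}$ with r_i ∈ ℛ and 2N ≤ j ≤ 2(N+q+q′). Suppose that we can place the gadgets and join their ports by chains of points with successive distances r_1,…,r_j, so that all other new distances are at least R. The term then equals W(x) in M and W′(x) in M′, where x is the resulting configuration. It remains to do this for large N, uniformly over the terms.

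Draw the network with disjoint smooth arcs that are straight near their ends and leave each vertex in the directions of its leads. This is always possible if d ≥ 3, and it is possible by planarity if d = 2. Let L exceed all their lengths. By growing meanders inside small disjoint balls, extend each arc to a smooth family of embedded arcs, indexed by τ ∈ [0,1], whose last member is longer than 2L. Different families remain disjoint.

Dilate the drawing by 2Nρ/L and put an undilated copy of each gadget at its vertex. Translate the straight ends so that they start at the ports. These displacements are bounded, and we smooth them out over a length of order N. For large N the arcs have curvature O(1/N), uniformly in τ. In each family the length runs from less than 2Nρ to more than 4Nρ.

Walk along an arc from one port by chords of lengths r_1,…,r_j, prolonging the arc straight past its end if necessary. The arc length used depends continuously on τ. It lies between 2Nρ and (1+o(1))2NR < 4Nρ. So for some τ the walk ends exactly at the other port.

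Non-consecutive points that are near each other along a chain are at distance at least 2ρ − o(1) > R. New points on the straight ends at one gadget lie on its leads, where the definition of a gadget gives the required separation. All remaining new distances are at least a constant times N. This proves part 1.

For part 2, attach the free end to a single point at o with lead direction **e**₁, and do not sum over the type of that point. Draw the rest of the network within 5° of **e**₁. This is possible also for d = 2, because the free end lies in the outer face. The same construction then puts all other points in 𝒞. ∎

A particle with many neighbours forces bonds between those neighbours. The next lemma removes these bonds.

**Lemma 4.** *T_k ∈ 𝒯 for all k ≤ κ. In the non-planar case, 𝒯 is closed under arbitrary networks.*

*Proof.* **Step 1: removing a shell.** Let E be a graph on {1,…,k} with edge lengths $r_{ij}\ge\delta$. Put

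$$
w(b)=\prod_{ij\in E}G_{b_ib_j}(r_{ij}),\qquad D=P^{\otimes k}\,w\,P^{\otimes k},
$$

where w acts by multiplication. Suppose that $T_{2+\deg i}\in\mathcal T$ for all i. If d = 2, suppose also that E joins only cyclically consecutive indices. We claim that for Ψ ∈ V^{⊗k},

$$
D\Psi\in\mathcal T\ \Longrightarrow\ \Psi\in\mathcal T. \tag{5.3}
$$

To apply D to a network, insert $T_{2+\deg i}$ on its i-th free end, and join these vertices by the $A_{r_{ij}}$. For d = 2 this adds part of a ring around the network, which preserves planarity. So D maps tensors of order k in 𝒯 into 𝒯.

Since w > 0, both D and D′ are positive definite. Choose a polynomial equal to 1/z on both spectra. It expresses the two inverses simultaneously, and (5.3) follows.

**Step 2: choosing directions.** Let 4 ≤ k ≤ κ, and assume that T_j ∈ 𝒯 for j < k. Call two unit vectors *close* if their angle is less than 70°. We claim that there are k unit vectors with ρ‖e_i − e_j‖ ≥ δ, each close to at most k − 3 others.

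Take any k of the vectors of Lemma 2. If they fail, one of them, e, is close to at least k − 2 others. Keep e and k − 3 of those. Add two vectors that make an angle of 30° with −e and of 60° with each other. The new vectors are more than 80° from the k − 2 retained ones. Since ρ ≥ δ, the new family has both properties.

If d = 2, any two of the vectors make an angle of at least 2 arcsin(5/16) > 36°. Close vectors are therefore cyclically consecutive.

**Step 3: the star.** Let r_1,…,r_k ∈ ℛ. Take the points o and y_i = r_i e_i, with a lead from each y_i in direction e_i. This is a gadget. Indeed, the leads are at distance at least 2ρ from o, and by (5.2) at least 2δ from each other. The squared distance from lead i to y_j, for j ≠ i, is at least

$$
(2\rho-R)^2+2\delta^2>R^2.
$$

Also by (5.2), ‖y_i − y_j‖ ≥ δ. If e_i and e_j are not close, this distance is at least 2ρ sin 35° > R.

Let E be the graph of close pairs, with lengths ‖y_i − y_j‖. The tensor of the gadget is DΨ, where

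$$
\Psi(b)=\sum_a\beta_a\prod_iG_{ab_i}(r_i),\qquad\text{that is,}\qquad \Psi=(A_{r_1}\otimes\dots\otimes A_{r_k})T_k .
$$

Since 2 + deg i ≤ k − 1, Step 1 gives Ψ ∈ 𝒯. On V, the inverse Σ⁻¹ is a polynomial in Σ, which we take to be the same for both models. Apply $\Sigma^{-1}A_{r_i}$ to the i-th argument of Ψ and sum over ℛ^k. The result is T_k. This completes the induction.

**Step 4: crossings.** Only the case d = 2, R > √2 δ needs proof. For r, r′ ∈ ℛ, take the four points ±(r/2,0) and ±(0,r′/2), with radial leads. The leads start at distance at least 3ρ/2 > R from o, so this is a gadget. The sides of the rhombus have length at least ρ/√2 ≥ δ.

Its tensor is DΨ, where E is the 4-cycle of sides and $\Psi(b)=G_{b_1b_3}(r)G_{b_2b_4}(r')$. By (5.3), Ψ ∈ 𝒯. Removing A_r and A_{r′} as in Step 3 shows that 𝒯 contains

$$
(f_1,f_2,f_3,f_4)\mapsto\langle f_1,f_3\rangle\langle f_2,f_4\rangle .
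$$

Any network can be drawn in the plane with this tensor at each crossing. ∎

We can now prove the theorem. Suppose that (4.2) holds. The case k = 2 shows that U is an isometry. By polarization, U carries T_k to T′_k for 1 ≤ k ≤ κ. Also T_0 = ‖T_1‖² = T′_0.

If x violates the hard core, both weights vanish. Otherwise, join its points at distance less than R. This graph has degrees at most κ, and W(x) is the closed network with T_deg at each vertex and the appropriate A_r on each edge. Hence W = W′, and Proposition 1 gives equivalence.

Conversely, let W = W′. By Lemmas 3 and 4, all closed networks made of T_1,…,T_κ and the A_r have equal values in the two models. The trace of T_2 gives p = p′. Identify V and V′ isometrically with ℝ^p. Choose finitely many r whose pairs (A_r, A′_r) span all such pairs.

By the first fundamental theorem for O(p) [20], every invariant polynomial in a finite list of tensors is a linear combination of closed networks. Invariant polynomials separate the orbits of a compact group. So one orthogonal map carries the first list of tensors to the second, and it satisfies (4.2). ∎

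### 5.3 Proof of Theorem 4.2 and Theorem 4.3

Let Γ be a finite multigraph, loops allowed, with a length r_e ≥ δ on each edge and a real function h_i at each vertex. Put

$$
\hom(\Gamma,M)=\sum_a\prod_ih_i(\beta_{a_i})\prod_{e=ij}G_{a_ia_j}(r_e).
$$

**Lemma 5.** *Suppose that W = W′ and q − p ≤ κ/2 − 2. Then q′ = q, and hom(Γ,M) = hom(Γ,M′) for all planar Γ. In the non-planar case this holds for all Γ.*

*Proof.* Let $\pi_j:V^{\otimes j}\to\mathbb R^S$ be pointwise multiplication, and let V^j be its range. These spaces increase with j. If V^j = V^{j+1}, then V^j is an algebra that contains the constants and separates the types, so it equals ℝ^S. Hence V^m = ℝ^S for m = q − p + 1. By hypothesis, 2m + 2 ≤ κ.

For j ≤ m + 1, the operator $\pi_j^*\pi_j$ is the tensor T_{2j} ∈ 𝒯. The traces of its powers are closed planar networks. It therefore has the same non-zero eigenvalues, with multiplicities, in both models. Comparing ranks gives dim V′^m = dim V′^{m+1} = q. So V′^m = ℝ^{S′} and q′ = q.

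The operator $\Pi=(\pi_m^*\pi_m)^+$ is a polynomial in $\pi_m^*\pi_m$, the same for both models. Thus Π ∈ 𝒯, and in both models

$$
\pi_m\,\Pi\,\pi_m^*=\mathrm{Id}. \tag{5.4}
$$

For k ≥ 2m + 2, it follows that

$$
\pi_{m+1}^*\pi_{k-m}=(\pi_{m+1}^*\pi_m)\,\Pi\,(\pi_m^*\pi_{k-m}).
$$

This writes T_{k+1} as a planar network of T_{2m+1}, Π and T_k. By induction, every T_k lies in 𝒯.

With respect to the weights β, the identity (5.4) has kernel 1(a=b)/β_a. Joining 2m consecutive arguments of T_{k+2m} to Π therefore multiplies the weight of that vertex by 1/β_a. Repeat this operation and interpolate on the finite set of activities of both models. For every function h, we find that the form Σ_a h(β_a)f_1(a)⋯f_k(a) lies in 𝒯.

Thus hom(Γ,·) is a closed network of elements of 𝒯, planar if Γ is. Lemmas 3 and 4 finish the proof. ∎

**Parts 1 and 3 of Theorem 4.2.** If q ≥ 2, then p ≥ 2. If q = 1, then q − p = 0. So q ≤ κ/2 implies q − p ≤ κ/2 − 2, and Lemma 5 applies to any M′ equivalent to M.

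In the planar case, the vectors of Lemma 2 make angles greater than 41°, so κ ≤ 8. Part 1 then concerns only q ≤ 4, and every multigraph on four vertices is planar. In all the cases to be proved, therefore, hom(Γ,M) = hom(Γ,M′) for every Γ on q vertices.

Choose finitely many r whose pairs (G(r), G′(r)) span all such pairs. For a ∈ S^q, form the vector with entries $\beta_{a_i}$ and $G_{a_ia_j}(r)$, for i ≤ j and these r. Every monomial has the same sum over these vectors as over the corresponding vectors of M′. By polynomial interpolation, the two finite sets of vectors coincide.

Let a enumerate S, and let a′ ∈ S′^q give the same vector. Then $\beta_{a_i}=\beta'_{a'_i}$ and $G_{a_ia_j}=G'_{a'_ia'_j}$ at all distances. The a′_i are distinct because the rows of M are distinct. Since q′ = q, the map a_i ↦ a′_i is an isomorphism.

**Part 2 of Theorem 4.2.** Take distinct θ_a ∈ (0,1), and let G_ab = 1 − θ_aθ_b on [δ,R). Expand the product in (3.2). No point has more than κ neighbours, so W depends only on the moments

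$$
\sum_a\beta_a\theta_a^k,\qquad 0\le k\le\kappa .
$$

The map from (β,θ) to the moments of orders 0,…,2q−1 is a local diffeomorphism. Indeed, its Jacobian is a confluent Vandermonde determinant multiplied by ∏β_a.

If κ ≤ 2q − 1, add a new type of small activity, and adjust the old parameters to restore these moments. This gives an equivalent model with q + 1 types.

If κ ≤ 2q − 2, vary only the moment of order 2q − 1. This gives a continuum of equivalent models with q types. They are pairwise non-isomorphic, since G_aa determines θ_a. ∎

For Theorem 4.3 we use two known results.

**Theorem 5.1** (Cai and Young [6, Theorem 1], extending [16]). *Consider two finite lists of real vectors and real symmetric matrices, all of size q and matched term by term. The following are equivalent.*

* *Every planar multigraph, with matrices of the list on its edges and any number of vectors of the list on each vertex, has the same partition function for both lists.*
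* *One quantum permutation satisfies 𝒰f = f′ for all the vectors and 𝒰F = F′𝒰 for all the matrices.*

**Theorem 5.2** (Atserias et al. [3]; see [16] for this formulation). *Call two simple graphs quantum isomorphic if their adjacency matrices satisfy $\mathcal U\mathsf A=\mathsf A'\mathcal U$ for some quantum permutation. This relation is undecidable, and it holds for two non-isomorphic graphs on 24 vertices.*

**Theorem 4.3.** Suppose that M′ is equivalent to M. Apply Lemma 5, and then Theorem 5.1 to β and a finite spanning family of the pairs (G(r), G′(r)). This gives (4.3).

For the converse, take a configuration that respects the hard core, and join its points at distance less than R by segments. No segment contains a third point, since R < 2δ. If two segments crossed, they would be the diagonals of a convex quadrilateral with sides at least δ. One of its angles is at least 90°, so one diagonal would have length at least √2 δ ≥ R. Hence the graph is planar. By Theorem 5.1, (4.3) implies W = W′.

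Finally, given a graph on q vertices with adjacency matrix $\mathsf A$, take all activities equal to 1 and

$$
G(r)=\tfrac12J+\tfrac14I+\tfrac1{8q}\mathsf A\qquad(\delta\le r<R),
$$

where J is the all-ones matrix. This matrix is positive definite with entries in (0,1), so the model has full rank. Quantum permutations commute with I and J. Two such models are therefore equivalent exactly when the graphs are quantum isomorphic, and isomorphic exactly when the graphs are isomorphic. Theorem 5.2 gives the last two assertions. ∎

### 5.4 Proof of Theorem 4.4

Put v_0 = 1 and $v_i=\int_{\omega_i}v_y\,dy$ for i ≥ 1.

**Lemma 6.** *Under Condition 𝒫, the vectors v_i span ℝ^S.*

*Proof.* Take M′ = M. Since V = ℝ^S, contracting two arguments of T_3 gives the function a ↦ 1/β_a. Contracting them through A_r gives a ↦ G_aa(r). Attaching two functions to T_3 gives their product. All these networks are planar.

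The tensors of order 1 in 𝒯 thus form an algebra that contains the constants and separates the types. So they fill ℝ^S, and by Lemma 3 the v_y with points in 𝒞 span ℝ^S.

Let η be orthogonal to every v_i. Then ⟨η,v_y⟩ = 0 almost everywhere on each 𝒞^k. Small dilations move 𝒞 into its interior, so the remark opening Section 5 gives ⟨η,v_y⟩ = 0 for every configuration in 𝒞. Hence η = 0. ∎

The sets 𝒞, O𝒞 and O²𝒞 are at mutual distances at least 2ρ sin 50° > R. Configurations in them interact only through the point o. The target of $\hat\mu_{ijl}$ is therefore

$$
\mu_{ijl}=\sum_a\beta_av_i(a)v_j(a)v_l(a).
$$

Similarly, since δ + ρ cos 10° > R, the two halves of the cluster in f_ijr interact only through the bond from o to t. Polar coordinates give, for r ∈ T_0 and large n,

$$
\Theta(f_{ijr})=\int K(z)\,\nu_{ij}(r+b_nz)\,dz,\qquad \nu_{ij}(r)=\sum_{a,b}\beta_a\beta_bv_i(a)G_{ab}(r)v_j(b).
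$$

By Taylor's formula, this equals $\nu_{ij}(r)+O(b_n^s)$ uniformly on T_0.

For fixed indices, Lemma 1 gives

$$
\hat\mu_{ijl}-\mu_{ijl}=O_{a.s.}(\varepsilon_n^{1/2}). \tag{5.5}
$$

We also have ‖f_ijr‖_∞ ≤ C/b_n and ‖f_ijr‖_1 ≤ C. On the event $F_{\Lambda_{n-\ell}}\ge n^d/C$, both $\hat\nu_{ij}(r)$ and Θ(f_ijr) are Lipschitz in r with constant $Cb_n^{-2}$. Apply Lemma 1 with α = d + 2 on an $n^{-d}$-net of T_0 having O(n^d) points. The Borel–Cantelli lemma gives

$$
\sup_{r\in T_0}|\hat\nu_{ij}(r)-\nu_{ij}(r)|=O_{a.s.}\Big(\sqrt{\varepsilon_n/b_n}+\varepsilon_n/b_n+n^{-d}b_n^{-2}+b_n^s\Big)=O_{a.s.}\big(\varepsilon_n^{s/(2s+1)}\big). \tag{5.6}
$$

By Lemma 6, there is a least m_0 for which the matrix $Z=(v_i(a))_{0\le i\le m_0,\,a\in S}$ has rank q. For every m, the matrix $(\mu_{ij0})_{i,j\le m}$ is the Gram matrix of v_0,…,v_m. Since $\varepsilon_n^{1/2}=o(n^{-1/2})$, (5.5) shows that almost surely the first step selects m_0 for all large n.

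For the exact moments,

$$
\mu^{(0)}=Z\operatorname{diag}(\beta)Z^\top,\qquad \mu^{(\xi)}(\mu^{(0)})^+=Z\operatorname{diag}(Z^\top\xi)Z^+,
$$

$$
(\mu_{i00})_i=Z\beta,\qquad \nu(r)=Z\operatorname{diag}(\beta)\,G(r)\operatorname{diag}(\beta)Z^\top .
$$

Almost surely the entries of Z^⊤ξ are distinct and non-zero. Row 0 of Z consists of ones. So the three steps, applied to the exact moments, return Z, β and G up to a relabelling.

Each operation is smooth near the exact moments. The rank-q truncation has a gap in the singular values, the pseudo-inverses are taken at constant rank, and the selected eigenvalues are simple. Thus (5.5) gives errors $O_{a.s.}(\varepsilon_n^{1/2})$ for $\hat Z$ and $\hat\beta$. Inserting these and (5.6) into (4.4) proves the theorem. ∎

## References

[1] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37 (2009).

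[2] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT* (2012).

[3] A. Atserias, L. Mančinska, D. Roberson, R. Šámal, S. Severini, A. Varvitsiotis. Quantum and non-signalling graph isomorphisms. arXiv:1611.09837.

[4] I. Ba, J.-F. Coeurjolly, F. Cuevas-Pacheco. Pairwise interaction function estimation of Gibbs point processes using basis expansion. arXiv:2110.05391.

[5] J.-M. Billiot, J.-F. Coeurjolly, R. Drouilhet. Maximum pseudolikelihood estimator for exponential family models of marked Gibbs point processes. arXiv:0804.3715.

[6] J.-Y. Cai, B. Young. Planar #CSP equality corresponds to quantum isomorphism – a Holant viewpoint. arXiv:2212.03335.

[7] Y. C. Chin, A. Baddeley. On connected component Markov point processes. *Adv. Appl. Probab.* 31 (1999).

[8] J.-F. Coeurjolly, N. Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. *Spatial Statistics* 4 (2013).

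[9] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119 (1996).

[10] D. Dereudre. Introduction to the theory of Gibbs point processes. arXiv:1701.08105.

[11] D. Dereudre, F. Lavancier, K. Staňková Helisová. Estimation of the intensity parameter of the germ-grain Quermass-interaction model when the number of germs is not observed. arXiv:1207.5998.

[12] M. Dyer, C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures Algorithms* 17 (2000).

[13] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).

[14] M. N. M. van Lieshout. A note on the superposition of Markov point processes. CWI report (1999).

[15] L. Lovász. The rank of connection matrices and the dimension of graph algebras. *European J. Combin.* 27 (2006).

[16] L. Mančinska, D. Roberson. Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs. arXiv:1910.06958.

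[17] N. Morsli. Weak and strong consistency of non-parametric estimate of potential function for stationary and isotropic pairwise interaction point process. arXiv:1506.01892. See also the companion manuscript on the stationary case without isotropy, which is the starting point of the present paper.

[18] O. Musin, A. Tarasov. The strong thirteen spheres problem. *Discrete Comput. Geom.* 48 (2012).

[19] P. Sollich, P. Warren, M. Cates. Moment free energies for polydisperse systems. *Adv. Chem. Phys.* 116 (2001).

[20] H. Weyl. *The Classical Groups.* Princeton University Press (1939).

[21] B. Young. The converse of the real orthogonal Holant theorem. *ICALP* (2025).
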